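# The Price of Robustness in Online Scale Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updating the $Q_n$ estimator in a window of width $n$ takes $\Omega(\log n)$ time. We ask whether other robust scale estimators can be faster on worst case inputs, using arithmetic, square roots and comparisons. Say that an estimate resists $b$ outliers *uniformly* if it stays, up to constant factors, between the smallest gap and the range of any $n-b$ distinct observations. Every permutation invariant estimator with this property needs $\Omega(\log b)$ amortized time per update. Without permutation invariance the bound is $\Omega(\log(n/(n-2b)))$. Both bounds are attained. If uniformity is given up as well, constant worst case time is compatible with the breakdown point of the $Q_n$ and with full asymptotic Gaussian efficiency.

## 1 Introduction

A monitoring system that raises alarms on a noisy signal needs a current estimate of the noise level. This estimate has to tolerate artifacts, and it has to be ready before the next measurement arrives.

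Nunkesser, Schettlinger and Fried (2008) advocate the $Q_n$ of Rousseeuw and Croux (1993) for this task. Its breakdown point equals that of the median absolute deviation (MAD), its Gaussian efficiency is 82%, and it yields more powerful rules for detecting level shifts. They give an update algorithm, and they deduce from the offline complexity of the $Q_n$ that updates need $\Omega(\log n)$ time. Cafaro et al. (2021) update the $Q_n$ in $\mathcal O(n)$ worst case time, and Nunkesser (2026) improves the running time in practice.

The logarithmic lower bound concerns one particular formula. The same is true of the reduction from sorting to the running median (see Härdle and Steiger (1995), Beame et al. (2013)). A user who only wants robustness and efficiency could hope to escape such bounds by changing the estimator. The offline argument cannot exclude this, since the MAD of a single sample takes linear time.

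We determine how much a change of estimator can gain, and obtain three results for worst case inputs on a real RAM without rounding.

1. Every permutation invariant estimator that resists $b$ outliers uniformly needs $\Omega(\log b)$ time per update. For equivariant estimators that are monotone in the spacings, like the $Q_n$ and the MAD, uniform resistance follows from the ordinary breakdown point.
2. If the estimate may depend on the order of arrival and on time, uniform resistance to a fraction $(1-\varepsilon)/2$ of outliers costs $\Theta(\log(2/\varepsilon))$. We also find the exact order when uniformity is relaxed gradually.
3. If both permutation invariance and uniformity are dropped, constant time suffices for the breakdown point of the $Q_n$. The resulting shift test has the asymptotic power of the t-test under Gaussian noise.

We know of no earlier superconstant update bound that is derived from robustness instead of a specified estimator. The difficulty is that an arbitrary estimator need not reveal the order of the data. For instance, a quotient of elementary symmetric polynomials approximates an order statistic of positive data without any comparison. We therefore prove a general lemma that turns algebraic computations into partitions of the space of orders of magnitude into few convex cones.

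Section 2 proves the lower bounds and Section 3 gives matching algorithms. Section 4 treats level shift detection, and Section 5 concludes.

## 2 Lower bounds for robust scale filters

Let $x_1,\dots,x_N$ be a real time series and let $W_t=\{t-n+1,\dots,t\}$. A *scale filter* is a sequence of functions $S_t=S_t(x_1,\dots,x_t)$, $t\ge n$. It is *symmetric* if $S_t=S(x_{t-n+1},\dots,x_t)$ for one permutation invariant function $S$.

For $I\subseteq W_t$, let $\delta=\delta_I$ and $\Delta=\Delta_I$ be the smallest and the largest distance $|x_i-x_j|$ with $i\ne j$ in $I$. Let $0\le b\le\lfloor n/2\rfloor-1$ and $0\le\eta\le1$. A filter is *$(b,\eta)$-resistant* if there are $c,C>0$ such that

$$c\,\delta\,(\delta/\Delta)^{\eta}\ \le\ S_t\ \le\ C\,\Delta\,(\Delta/\delta)^{\eta} \tag{1}$$

for all data, all $t$, and all $I\subseteq W_t$ with $|I|=n-b$ and $\delta>0$. The constants may depend on $n$, $b$ and $\eta$ in any way. Uniform resistance is the case $\eta=0$. Throughout, $\varepsilon=1-2b/n$.

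For every $\eta$, (1) prevents explosion and implosion when $b$ values of a sample without ties are replaced. The breakdown point is then at least $(b+1)/n$. For measures of spread that are monotone in the sense of Bickel and Lehmann (1979), the converse holds with $\eta=0$.

**Lemma 1.** *Let $S$ be permutation invariant, location invariant, scale equivariant, and nondecreasing in each spacing $x_{(i+1)}-x_{(i)}$. If $S$ does not break down when $b$ values of the sample $(1,\dots,n)$ are replaced, then it is $(b,0)$-resistant.*

*Proof.* Let $c$ and $C$ be the infimum and supremum of $S$ under these replacements. Given a sample and a set $I$, widen the spacings until consecutive members of $I$ are exactly $\Delta$ apart. Up to a shift, the result is $\Delta$ times a sample containing $1,\dots,n-b$. Hence $S\le C\Delta$. Narrowing the same distances to $\delta$ gives $S\ge c\delta$. □

In particular, the $Q_n$, the $S_n$ and the MAD, whose breakdown point is $\lfloor n/2\rfloor/n$, are $(\lfloor n/2\rfloor-1,0)$-resistant.

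Our machine is a real RAM with $+,-,\times,\div$, square roots, sign tests and arbitrary real constants, but without rounding. For fixed $n$ and $N$ it unfolds into an algebraic computation tree (Ben-Or (1983)). Reading an observation takes one step. Random bits are allowed at unit cost if the output is always correct, and time then means expected time. The *amortized time* is the total time divided by $N$, maximized over inputs. The lower bounds hold even if the whole series is given in advance.

### 2.1 From Computations to Cones

For $a\in\mathbb R^N$ write $M^a=(M^{a_1},\dots,M^{a_N})$. Call $a$ *generic* if its coordinates are linearly independent over $\mathbb Q$.

Like Ben-Or, we use Milnor's (1964) theorem: the Betti numbers of a subset of $\mathbb R^k$ defined by equations of degree at most 2 sum to at most $2\cdot3^{k-1}$. In place of connected components, we count homologically independent tori. For a single polynomial, the independence of the tori belonging to the vertices of its Newton polytope is due to Mkrtchian and Yuzhakov (1982); see also Forsberg et al. (2000). Series of the kind used below appear in McDonald (1995).

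**Lemma 2.** *Let $d\ge N$. Consider a deterministic algorithm whose outputs $S_t$ are positive on distinct positive inputs. There is a family $\mathcal K$ of at most $3^{9d}$ open convex polyhedral cones in $\mathbb R^N$ with the following properties.*

*(i) If $a$ is generic and lies in no cone of $\mathcal K$, the algorithm takes more than $d$ steps on $M^a$ for all large $M$.*

*(ii) For each $K\in\mathcal K$ there are linear forms $\ell_t$ such that $\log_M S_t(M^a)\to\ell_t(a)$ as $M\to\infty$, for all $a\in K$ and all $t$.*

*Proof.* **Series.** Let $K$ be a nonempty open convex polyhedral cone. A *$K$-series* is a series $g=\sum_v c_vx^v$ with real coefficients such that:

- its exponents lie in $F+\mathbb N_0v_1+\dots+\mathbb N_0v_r$, where $F\subset\mathbb Q^N$ is finite, $v_j\in\mathbb Q^N$, and $\langle v_j,a\rangle<0$ on $K$;
- for each $a\in K$, it converges absolutely at $M^a$ for all large $M$.

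These properties are preserved by sums, products and passage to a subcone.

If $g\neq0$, Dickson's lemma lets us choose $F$ among the exponents with nonzero coefficient. Apart from finitely many rational hyperplanes, $K$ then splits into the cones

$$K_u=\{a\in K:\ \langle u,a\rangle>\langle u',a\rangle\text{ for all }u'\in F\setminus\{u\}\},\qquad u\in F .$$

On a nonempty $K_u$ we have $g=c_ux^u(1+\tilde g)$. The exponents of $\tilde g$ are nonzero sums of vectors $v_j$ and $u'-u$, all of which are negative on $K_u$. By dominated convergence, the sum of the absolute values of the terms of $\tilde g(M^a)$ tends to 0 for $a\in K_u$. So $g(M^a)$ eventually has the sign of $c_u$. The binomial series shows that $1/g$, and $\sqrt g$ if $c_u>0$, are $K_u$-series.

**The cones.** Run the algorithm on the series $x_1,\dots,x_N$, starting with $K=\mathbb R^N$. After each operation with a nonzero result, split the current cone as above and continue separately in every nonempty part. Each sign test is decided by a leading coefficient or by the series being zero. For $a$ in the current cone and large $M$, this run agrees with the true run on $M^a$.

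Let $\mathcal K$ be the finite family of cones on which the run ends within $d$ steps. A generic $a$ avoids all splitting hyperplanes, which gives (i). The outputs are nonzero series, and their leading exponents give (ii).

**Counting.** Classify the cones by the outcomes of the tests and by which operations have result zero. There are at most $3^d$ classes. Within a class the sequence of operations is fixed. Replace the zero results by the constant 0, and call the other results $y_1,\dots,y_s$, where $s\le d$.

Let $X\subseteq(\mathbb C\setminus\{0\})^{N+s}$ consist of the points $(x,y)$ satisfying the $s$ equations of these operations, such as $y_k=y_i+y_j$, $y_ky_j=y_i$ or $y_k^2=y_i$. The system is triangular, and the derivative of the $k$th equation with respect to $y_k$ does not vanish. So $X$ is a complex manifold of dimension $N$. Adding a variable for the reciprocal of each coordinate makes $X$ homeomorphic to a set defined by equations of degree at most 2 in at most $8d$ real variables. Its $N$th Betti number is therefore at most $3^{8d}$.

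For each cone $K$ of the class pick $a_K\in K$, and let $u_{K,k}$ be the leading exponent of $y_k$ on $K$. Let $\nu$ be a common denominator of all exponents in all these series. For large $M$, substituting $x_j=M^{a_{K,j}}e^{\mathrm i\nu\phi_j}$ into the series of $K$ gives a map $\Gamma_K$ from the torus of angles $\phi$ into $X$. Its homotopy class does not depend on $M$.

Let $K'\ne K$ be in the class, and let $y_k$ be the result at which their runs were separated. Then $u_{K',j}=u_{K,j}$ for $j<k$, while $\langle u_{K',k}-u_{K,k},a_K\rangle<0$. Choose positive multiples $p_1\gg p_2\gg\dots\gg p_s$ of $\nu$. The integer vectors $u_K=\sum_kp_ku_{K,k}$ then satisfy

$$\langle u_{K'}-u_K,\,a_K\rangle<0\qquad\text{for all }K'\ne K .$$

The forms

$$\omega_{K'}=\frac{x^{u_{K'}}}{y_1^{p_1}\cdots y_s^{p_s}}\ \frac{dx_1}{x_1}\wedge\dots\wedge\frac{dx_N}{x_N}$$

are holomorphic of top degree on $X$, hence closed. On $\Gamma_K$, as $M\to\infty$, the first factor tends uniformly to 0 if $K'\ne K$, and to a nonzero constant if $K'=K$. The integrals $\int_{\Gamma_K}\omega_{K'}$ do not depend on $M$, so they form an invertible diagonal matrix. The cycles $\Gamma_K$ are thus independent in homology, and the class has at most $3^{8d}$ members. □

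Both lower bounds rest on the following three observations.

*Small cones imply long computations.* Let $r\ge1$ and $d=\lfloor N\log_3(r)/100\rfloor$. If $d<N$, reading the input already takes amortized time $\Omega(1+\log r)$. Otherwise, apply Lemma 2 to each of the $2^d$ choices of the first $d$ random bits. Suppose that a random, almost surely generic vector $a$ satisfies

$$P(a\in K)\le r^{-N/8}\quad\text{for each of the resulting cones }K. \tag{2}$$

For each choice of bits, $a$ lies in some cone with probability at most $3^{9d}r^{-N/8}\le1/2$. By (i) and Fatou's lemma, there is an $M$ for which the algorithm exceeds $d$ steps on $M^a$ with probability at least $1/4$. So (2) implies amortized time $\Omega(1+\log r)$.

*Resistance restricts the linear forms.* Let $a_{t,(j)}$ be the $j$th smallest coordinate of $a$ in $W_t$, and let $R_t=a_{t,(n)}-a_{t,(1)}$. Apply the lower bound in (1) to the $n-b$ largest values of $M^a$ in the window. Their smallest gap has order $M^{a_{t,(b+2)}}$. Apply the upper bound to the $n-b$ smallest values. This gives

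$$a_{t,(b+2)}-\eta R_t\ \le\ \ell_t(a)\ \le\ a_{t,(n-b)}+\eta R_t \tag{3}$$

for $a\in K$ with distinct coordinates, and by continuity on all of $K$.

*A staircase moves the ranks through the data.* Put $m=b+1$ and cut $\{1,\dots,N\}$ into consecutive blocks of length $m$, the last possibly shorter. Suppose that no coordinate of $a$ exceeds a coordinate in a later block. Writing $a_{(p)}$ for the $p$th smallest of all $N$ coordinates, we have

$$a_{t,(j)}=a_{(t-n+j)}\qquad\text{for }b+2\le j\le n-b, \tag{4}$$

because the block containing position $t-n+j$ lies entirely in $W_t$.

From now on, $\rho$ is a uniformly random permutation of $\{1,\dots,N\}$ that maps each block to itself. Let $G$ be the union of the blocks contained in $\{n+1,\dots,N-n\}$, and let $D=|G|$. For $N\ge6n$ we have $D\ge N-2n-2m\ge N/2$.

### 2.2 Symmetric Filters

On sufficiently spread out data, a symmetric estimator has to single out one fixed rank, however much freedom (1) leaves.

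**Theorem 1.** *For $N\ge6n$, every symmetric $(b,0)$-resistant filter needs amortized time $\Omega(\log(b+2))$. The implied constant is absolute.*

*Proof.* We verify (2) with $r=m$. Call a positive vector *steep* if its consecutive order statistics have ratios at least $B$. Choose $B>1$ transcendental, and so large that each of the finitely many linear forms defining the cones has constant sign on the steep vectors of any given ordering. A cone containing one steep vector then contains all steep vectors with the same ordering.

Put $a_i=B^{\rho(i)}$, which is generic, and suppose that $a\in K$. Since $K$ is open and $S_t$ depends only on the window, $\ell_t$ involves only coordinates in $W_t$. Let $w_i$ be its coefficient at the coordinate having rank $i$ in this window.

Let $f_1<\dots<f_n$ be positive with consecutive ratios greater than $B^N$. We can complete $f$ to a steep vector with ordering $\rho$ whose values in $W_t$ are the $f_i$. By symmetry and (ii),

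$$\lim_{M\to\infty}\log_MS(M^f)=\sum_{i=1}^n w_if_i .$$

These $f$ form an open set, so $w$ is the same for all $t$, $\rho$ and $K$. By (3), we have $f_{b+2}\le\sum_iw_if_i\le f_{n-b}$. Thus $w\ne0$. Let $j$ be the largest index with $w_j\ne0$. Dividing by $f_j$ and letting all ratios tend to infinity shows that $b+2\le j\le n-b$.

Take $i\in G$ and put $t^*=\rho(i)+n-j$, so that $n<t^*\le N$. For $n\le t<t^*$, (4) gives $a_i>a_{t,(j)}$, and the coefficient of $a_i$ in $\ell_t$ is zero. At time $t^*$ it equals $w_j\ne0$. Hence the forms $\ell_t$, which depend only on $K$, determine $t^*$ and therefore $\rho(i)$. Consequently

$$P(a\in K)\le(m!)^{-D/m}\le m^{-D/2}\le m^{-N/4}. \qquad\square$$

### 2.3 Arbitrary Filters

A general filter need not single out any rank. Here we use the convexity of the cones instead.

**Theorem 2.** *For $N\ge6n$, every $(b,\eta)$-resistant filter needs amortized time*

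$$\Omega\Big(\log\frac{4}{\varepsilon+\eta}\Big).$$

*The implied constant is absolute.*

*Proof.* Put $\theta=\varepsilon+\eta$. We may assume $\theta\le2^{-28}$, so that $m\ge n/3$. We verify (2) with $r=1/\theta$.

Let $a_i=(\rho(i)-U_i)/m$, where the $U_i$ are independent and uniform on $(0,1)$. Let $A$ be the set of possible values of $a$. Fix a cone $K$, and let $H\subseteq K$ be the convex hull of $K\cap A$. At every point of $H$, the coordinates of block $k$ lie in $[k-1,k]$. Hence (4) applies. A window meets at most four blocks, so $R_t\le4$.

Put $g=n-2b-2$. For $b+2\le p\le N-n+b+2$ and $t=p+n-b-2$, (3) becomes

$$a_{(p)}-4\eta\le\ell_t(a)\le a_{(p+g)}+4\eta\qquad\text{on }H. \tag{5}$$

On $A$ we have $(p-1)/m\le a_{(p)}\le p/m$ for every $p$. Therefore

$$(p-1)/m-4\eta\le\ell_t(a)\le(p+g)/m+4\eta \tag{6}$$

holds on $K\cap A$. Since $\ell_t$ is linear, (6) holds on all of $H$. Combining (5) and (6), once for $p$ and once for $p-g$, gives

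$$|a_{(p)}-p/m|\le(g+1)/m+8\eta\le8\theta\qquad\text{for }a\in H,\ p\in G .$$

Map $a\in H$ to $z\in[0,1]^D$ by keeping the coordinates in $G$ and subtracting $k-1$ in block $k$. The image $H'$ is convex. In each block, the sorted coordinates of $z$ are within $8\theta$ of $1/m,\dots,m/m$. So throughout $H'$, the squared norm $\|z\|^2$ is within $16\theta D$ of one fixed number. For $z,z'\in H'$ it follows that

$$\|z-z'\|^2=2\|z\|^2+2\|z'\|^2-4\big\|\tfrac{z+z'}2\big\|^2\le128\,\theta D .$$

A ball of radius $\sqrt{128\theta D}$ in $\mathbb R^D$ has volume at most $(256\pi e\theta)^{D/2}$. The density of the random vector $z$ is at most $(m^m/m!)^{D/m}\le e^D$. Hence

$$P(a\in K)\le(256\pi e^3\theta)^{D/2}\le(2^{14}\theta)^{D/2}\le\theta^{N/8}. \qquad\square$$

Resistance entered both proofs only through positivity and (3). A *location* filter that stays within the range of any $n-b-1$ observations of its window also satisfies (3), with $\eta=0$. So Theorem 2 holds for all such filters, and Theorem 1 holds for the symmetric ones. With the appropriate $b$, these include trimmed means and the Hodges-Lehmann estimator.

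## 3 Matching update algorithms

### 3.1 Symmetric Filters

If $n\ge3b+2$, take the quasi-range $x_{t,(n-b)}-x_{t,(b+1)}$. The interval between these order statistics lies within the range of any $n-b$ observations and contains at least $n-3b\ge2$ of them. Its length is thus between $\delta$ and $\Delta$.

To update it we use the decomposition of Gil and Werman (1993). Cut time into segments of length $n$, so that each window is a suffix of one segment followed by a prefix of the next. A heap maintains the $b+1$ largest values of the prefix, with at most one insertion and one deletion per step. When a segment is complete, we run the same procedure backwards through it and record the changes. Undoing them one at a time maintains the $b+1$ largest values of the suffix. An indexed balanced tree on these at most $2b+2$ values yields $x_{t,(n-b)}$. The other endpoint is treated alike, and the amortized time is $\mathcal O(\log(b+2))$.

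If $n<3b+2$, take the MAD. Its update time is $\mathcal O(\log n)=\mathcal O(\log(b+2))$ (Bernholt et al. (2006)).

### 3.2 Arbitrary Filters

We assume $n\ge10$, since otherwise the MAD takes constant time. Put $h=\lfloor n/2\rfloor+1$ and $L=\lfloor n/10\rfloor$. Divide time into *phases* $\tau\le t<\tau+L$, where $\tau=n,n+L,\dots$. The *core* of a phase consists of the $n-2L$ times $\tau+L-n+1,\dots,\tau-L$. It is contained in every window of the phase.

For a sequence $y$, let $\operatorname{med}_t(y)$ be its $h$th smallest value in $W_t$. Let $y^-$ and $y^+$ be its $(h-2L)$th and $h$th smallest values in the core. These two are found once per phase by linear time selection (Blum et al. (1973)).

**Lemma 3.** *We have $y^-\le\operatorname{med}_t(y)\le y^+$. Any interval containing $\operatorname{med}_t(y)$ and at least $n/2$ values of the window contains $y^-$ or $y^+$.*

*Proof.* The window consists of the core and $2L$ further values, which gives the inequalities. Fewer than $4L<n/2$ of its values lie strictly between $y^-$ and $y^+$. □

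**Choice of a center**

1. Maintain the number of window values that are at most $(x^-+x^+)/2$.
2. Put $\lambda_t=x^-$ if this number is at least $h$, and $\lambda_t=x^+$ otherwise.

Thus $\lambda_t$ is whichever of $x^\pm$ is nearer to $\operatorname{med}_t(x)$. Fix $I$ as in (1). The interval spanned by its values contains $\operatorname{med}_t(x)$, so Lemma 3 gives $|\lambda_t-\operatorname{med}_t(x)|\le\Delta$.

Put $y_i=|x_i-\lambda_t|$. All $y_i$ with $i\in I$ are at most $2\Delta$, and at most one of them is below $\delta/2$. Hence $J=[\delta/2,2\Delta]$ contains at least $n-b-1\ge n/2$ values of the window, and

$$y_{t,(j)}\in J\qquad\text{for }b+2\le j\le n-b. \tag{7}$$

This range includes $j=h$. The center takes only two values during a phase, so we process both sequences $|x_i-x^\pm|$ in parallel and use the one selected at time $t$. The structures below are rebuilt for each phase, which changes the amortized time by a constant factor.

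**The case $\varepsilon\ge\eta$.** We use a standard quantile summary (Munro and Paterson (1980), Arasu and Manku (2004)). Put $k=\lfloor\varepsilon^2n/40\rfloor$ and $r=\lceil4/\varepsilon\rceil$. If $k=0$, a balanced tree maintains $\operatorname{med}_t(y)$ in time $\mathcal O(\log n)=\mathcal O(\log(2/\varepsilon))$, and we output this value. Otherwise:

1. Cut time into chunks of length $kr\le\varepsilon n/8$.
2. In each complete chunk, mark the values of ranks $k,2k,\dots,rk$. Recursive median splitting does this in time $\mathcal O(kr\log r)$.
3. Keep the $\mathcal O(\varepsilon^{-2})$ marks of the chunks inside $W_t$ in an indexed balanced tree.
4. Output the $\lceil(b+2)/k\rceil$th smallest mark $v$.

At least $b+2$ values of the window are at most $v$. A chunk with $i$ marks below $v$ has fewer than $k(i+1)$ values below $v$. The number of window values below $v$ is therefore less than

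$$b+2+n/r+2kr\ \le\ b+2+\varepsilon n/2\ \le\ n-b .$$

By (7), $v\in J$. The filter is $(b,0)$-resistant, and its amortized time is $\mathcal O(\log(2/\varepsilon))$.

**The case $\eta>\varepsilon$.** Let $q$ be the power of two with $1/\eta\le q<2/\eta$. Then $q<n$.

1. If $y^-=0$, output $y^+$ and skip the remaining steps.
2. Form the grid $z_i=y^-(y^+/y^-)^{i/(2q)}$, $0\le i\le2q$, once per phase.
3. Maintain the numbers of window values in the cells of the grid, including the two outer cells, in a binary tree. Use it to find the least $i$ with $\operatorname{med}_t(y)\le z_i$.
4. Output $z_{\max(i-1,0)}$ if $i\le q$, and $z_i$ otherwise.

The amortized time is $\mathcal O(\log(2q))$. In step 1, Lemma 3 gives $y^+\in J$. Step 4 rounds the median towards whichever of $y^\pm$ is nearer on a logarithmic scale. If this nearer end lies in $J$, so does the output. Otherwise Lemma 3 puts the farther end in $J$, so that $(y^+/y^-)^{1/2}\le4\Delta/\delta$. Rounding then changes the median by a factor of at most

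$$(4\Delta/\delta)^{1/q}\le4(\Delta/\delta)^\eta .$$

Hence (1) holds with $c=1/8$ and $C=8$. Together with Section 3.1, this proves the following.

**Theorem 3.** *For all admissible $n$, $b$ and $\eta$, the bounds of Theorems 1 and 2 are attained up to absolute constant factors by deterministic online algorithms.*

## 4 Level shift detection in constant time

Nunkesser et al. (2008) ask for a test that ignores a minority of deviating observations and reacts to a shifted majority. They compare the medians of two adjacent windows, standardized by the $Q_n$. Under Gaussian noise, such a comparison has Pitman efficiency $2/\pi$ relative to the t-test.

Let $n\ge10$ and $b=\lfloor n/2\rfloor-1$. Let $S_t^0$ be the output of the last algorithm for $\eta=q=1$. Let $\bar x_t$ and $s_t$ be the mean and the standard deviation of the window. Define

- $S_t$ as the point of $[S_t^0/3,\,3S_t^0]$ nearest to $s_t$;
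- $T_t$ as the point of $[\lambda_t-S_t,\,\lambda_t+S_t]$ nearest to $\bar x_t$.

Both are equivariant under increasing affine maps. Clipping is a familiar device, and high breakdown is known to be compatible with full efficiency (e.g. Gervini and Yohai (2002)). The point here is the running time.

**Theorem 4.** *The pair $(T_t,S_t)$ can be updated in $\mathcal O(1)$ worst case time with $\mathcal O(n)$ memory. For every set $I$ of $\lceil n/2\rceil+1$ distinct observations in the window,*

$$\frac{\delta^2}{24\Delta}\le S_t\le\frac{24\Delta^2}{\delta},\qquad|T_t-x_i|\le\frac{26\Delta^2}{\delta}\quad(i\in I). \tag{8}$$

*If the observations in the window are i.i.d. Gaussian, then $(T_t,S_t)=(\bar x_t,s_t)$ with probability $1-\mathcal O(e^{-\gamma n})$, for an absolute $\gamma>0$.*

*Proof.* An update changes two running sums and a constant number of counters. Preparing a phase takes $\mathcal O(n)$ time, and its core is complete $L$ steps before it starts. We spread the selections over the first half of these steps. We initialize the counters over the second half, adding the last observations as they arrive. This gives the time bound.

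The bounds (8) follow from (1) for $S_t^0$ and from $|x_i-\lambda_t|\le2\Delta$.

For the last claim we may assume standard normal data and large $n$. By the inequality of Dvoretzky et al. (1956) and Gaussian tail bounds, the following hold outside an event of probability $\mathcal O(e^{-\gamma n})$: the empirical distribution function is within $0.001$ of $\Phi$, $|\bar x_t|\le0.3$, and $|s_t-1|\le0.1$.

The values $x^\pm$ and $y^\pm$ lie between the order statistics of ranks $h-2L\ge0.3n$ and $h+2L\le0.7n+1$ of their sequences in the window. Hence $|\lambda_t|\le0.55$. The interval $\lambda_t\pm0.37$ has normal probability below $0.29$, and $\lambda_t\pm2$ has probability above $0.85$. Since $S^0_t\in\{y^-,y^+\}$, we get $0.37\le S_t^0\le2$. So $s_t$ is not clipped. Finally $|\bar x_t-\lambda_t|\le0.85<S_t$, so $\bar x_t$ is not clipped either. □

To test for a shift after time $t$, use

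$$Z_t=\frac{T_{t+n}-T_t}{\sqrt{(S_t^2+S_{t+n}^2)/n}} .$$

Under independent Gaussian noise, with or without a shift between the windows, $Z_t$ equals the two-sample t statistic except with exponentially small probability. Its Pitman efficiency is therefore 1.

Now fix $\lceil n/2\rceil+1$ distinct observations in each window. By (8), $Z_t$ stays bounded whatever values the others take. If the fixed observations of the right-hand window are shifted by an amount tending to $\pm\infty$, then $Z_t\to\pm\infty$, uniformly in the others. For gross deviations the test thus follows the majority, apart from at most two borderline counts next to $n/2$.

## 5 Conclusions

For a breakdown point equal to that of the $Q_n$, and for one of 49% with large $n$, the optimal amortized update times in our model are as follows.

| Requirement | $b=\lfloor n/2\rfloor-1$ | $b=\lfloor0.49n\rfloor$ |
|---|---|---|
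| symmetric, uniform resistance | $\Theta(\log n)$ | $\Theta(\log n)$ |
| any filter, uniform resistance | $\Theta(\log n)$ | $\Theta(1)$ |
| any filter, fixed $\eta>0$ | $\Theta(1)$ | $\Theta(1)$ |

The logarithmic barrier observed for the $Q_n$ therefore applies to every filter with the same uniform resistance. It disappears under any fixed relaxation $\eta>0$, once symmetry is not required.

The lower bounds use inputs of enormous dynamic range. They do not apply to bounded integers or to expected time under i.i.d. noise. We have not compared the filter of Section 4 with the $Q_n$ in short windows or under moderate contamination, where (8) is a weak guarantee. It remains open whether Theorem 1 extends to symmetric estimators that are not monotone in the spacings and satisfy (1) only for some $\eta>0$.
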